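# A Cube-Root Barrier for ATE Estimation from Treated (Positive) and Unlabeled Units

Claude

*Autonomous unpublished manuscript*

## Abstract

An *average treatment effect* (ATE) can be estimated from a treated group and an unlabeled group once the propensity score is available, and learning from positive and unlabeled data (*PU learning*) is the usual way to obtain that score. This study determines what that step costs. Nonparametric PU learning relies on *anchors*, covariate values at which treatment is nearly certain, whereas ATE estimation needs such values to be rare. We derive the resulting minimax rate, up to constants and for an arbitrary upper tail of the propensity score, in the censoring and case-control settings. The rate is always slower than $n^{-1/3}$, even if the score is known up to a Lipschitz recalibration. More precisely, a nonincreasing sequence $a_n$ is attainable for some tail if and only if $\sum_n n^{-2}a_n^{-3}<\infty$. We also derive the minimax rate when a black-box classifier is used. Its error $\varepsilon$ is amplified to more than $\varepsilon^{2/3}$, and knowing the outcome regressions of both groups does not help. Finally, an auxiliary dataset without outcomes can restore $\sqrt n$-consistency only if its size grows faster than $n^2$.

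## 1 Introduction

The ATE compares mean outcomes under treatment and under control. In many datasets, only some treated units are recorded as treated, and no unit is recorded as a control. Kato, Kozai, and Inokuchi (2025) call ATE estimation from such data *PUATE*. They derive efficiency bounds and $\sqrt n$-consistent estimators for a known propensity score. For an unknown score, they suggest PU learning (Elkan and Noto, 2008), possibly on an auxiliary dataset. Lee and Choi (2026) obtain $\sqrt n$-inference when the score follows a regular parametric model or is estimated with error $o_p(n^{-1/2})$. Both studies assume strict overlap.

Without a parametric model, this assumption works against PU learning. For example, suppose that an unknown fraction $c$ of smokers report smoking. To learn $c$, one finds a subpopulation in which nearly everyone smokes and reads off its reporting rate. Such a subpopulation, an *anchor*, contains almost no controls. Strict overlap rules anchors out, and plentiful anchors destroy overlap.

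**Content of this study.** We ask how accurately the ATE can be estimated when the same covariates must supply both anchors and overlap, and which balance between the two is best.

The following calculation suggests the answer. Suppose that a fraction $p$ of the units have control probability at most $t$. A change of order $t$ in $c$ can be arranged to alter the data only on these units, and it is undetectable when $npt^2\approx1$. It moves the ATE by order $p$ through these units, and by order at least $t$ overall. Since $\max(p,t)^3\ge pt^2$, an error of order $n^{-1/3}$ remains, whatever the propensity score is.

We turn this calculation into matching upper and lower bounds:

- We derive the minimax rate for every upper tail of the propensity score, with no regularity condition on that tail (Theorems 4.2, 4.3, and 5.1).
- We characterize all attainable rates by a series test (Theorem 4.4).
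- We derive the minimax rate for black-box classifiers and give a tuning-free estimator (Theorem 4.5).
- We determine how much auxiliary data is needed to recover the efficiency bound of Kato et al. (Corollary 4.6 and Theorem 4.7).

Section 2 sets up the model, and Section 3 introduces the rates through examples. Sections 4 and 5 treat the two sampling schemes. Related work is in Appendix A, and the proofs follow it.

## 2 Problem setting

### 2.1 Potential outcomes and parameter of interest

A unit has covariates $X\in\mathcal X\subset\mathbb R^p$, a latent treatment $D\in\{0,1\}$, potential outcomes $Y(1),Y(0)\in[0,1]$, and an outcome $Y=Y(D)$. We write

$$\mu_{\mathrm T}(x)=\mathbb E[Y(1)\mid X=x],\qquad \mu_{\mathrm C}(x)=\mathbb E[Y(0)\mid X=x],\qquad u(x)=\mathbb P(D=0\mid X=x).$$

The conditional ATE is $\tau(x)=\mu_{\mathrm T}(x)-\mu_{\mathrm C}(x)$, and the target is $\tau=\mathbb E[\tau(X)]$.

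### 2.2 Observations with two DGPs

We use the two data-generating processes (DGPs) of Kato et al. (2025).

**Censoring setting.** Each unit has a label $O\le D$, with $\pi(x)=\mathbb P(O=1\mid X=x)$. We observe $(X_i,O_i)$ for $N$ i.i.d. units and $Y_i$ for the first $n\le N$ of them. The basic case is $N=n$. Any further units form the auxiliary dataset.

**Case-control setting.** We observe $m$ draws of $(X,Y)$ given $D=1$ and, independently, $l$ unconditional draws of $(X,Y)$. The class prior $\mathbb P(D=1)$ is unknown.

### 2.3 Assumptions

Fix constants $\kappa\in(0,1/8]$ and $K\ge2$.

**Assumption 2.1 (Selection completely at random and unconfoundedness).** For an unknown $c\in(0,1]$, $\mathbb P(O=1\mid X,D)=cD$. Moreover, $(Y(1),Y(0))$ is independent of $(O,D)$ given $X$.

**Assumption 2.2 (Positivity).** Almost surely, $\pi(X)\ge\kappa$ and $u(X)>0$.

**Assumption 2.3 (Anchors).** $\mathbb P(u(X)\le t)>0$ for every $t>0$.

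Let $\mathcal P$ be the set of laws satisfying these assumptions. Under Assumption 2.1,

$$\pi=c(1-u),\qquad \mu_{\mathrm T}(X)-\mathbb E[Y\mid X]=u(X)\tau(X).\tag{1}$$

Assumption 2.3 is the standard irreducibility condition of PU learning. It gives $c=\operatorname{ess\,sup}\pi(X)$, so $u$ and $\tau$ are identified on $\mathcal P$.

Our lower bounds are local. We call $P_0\in\mathcal P$ a *reference law* if $X$ is atomless and

$$\pi_0(X)\ge2\kappa,\qquad c_0\le1-2\kappa,\qquad \tau_0(X)\ge\kappa\quad\text{a.s.}$$

The subscript $0$ marks quantities under $P_0$.

**Notation.** For a class $\mathcal Q$ of laws, the minimax error is

$$\mathfrak R(\mathcal Q)=\inf\Big\{r:\ \text{some estimator has }\sup_{P\in\mathcal Q}P\big(|\hat\tau-\tau(P)|>r\big)\le1/4\Big\}.$$

In the general bounds, constants in $\lesssim$ and $\asymp$ depend only on $\kappa$ and $K$. Likewise, $A=O_p(a)$ means that $P(|A|>Ca)\le\alpha$ for every $\alpha>0$, with $C=C(\alpha,\kappa,K)$. We write $\operatorname{clip}$ for the projection onto $[-2,2]$.

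## 3 Rate functions and examples

### 3.1 Rate functions

A *profile* is the distribution function $F$ of a random variable $U\in(0,1]$ such that $F(t)>0$ for all $t>0$. The profile of a law in $\mathcal P$ is the distribution function of $u(X)$. For $\varepsilon\in(0,1]$, define

$$t_F(\varepsilon)=\min\{t>0:t^2F(t)\ge\varepsilon^2\},\qquad R_F(t)=\mathbb E\big[\min(1,t/U)\big],\qquad \rho_F(\varepsilon)=R_F\big(t_F(\varepsilon)\big).$$

Here $t_F$ is the accuracy with which $c$ can be learned, and $R_F$ converts an error in $c$ into an error in the ATE. More mass near zero decreases $t_F$ but increases $R_F$. We also define

$$\omega_F(n)=\sqrt{\mathbb E[(U\vee s)^{-2}]/n},\qquad s=t_F(n^{-1/2}),$$

which will be the rate when $\pi$ and $c$ are known.

The function $R_F$ is nondecreasing, $R_F\ge F$, and $R_F(at)\le aR_F(t)$ for $a\ge1$. At $t=t_F(\varepsilon)\in[\varepsilon,1]$, the definitions give

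$$F(t-)\le\varepsilon^2/t^2\le F(t)\le\rho_F(\varepsilon),\qquad t\le\rho_F(\varepsilon).\tag{2}$$

In particular, $\rho_F(\varepsilon)\ge\varepsilon^{2/3}$. Also, $\omega_F(n)^2=(ns^2)^{-1}\mathbb E[\min(1,s/U)^2]$, and this expectation lies between $F(s)$ and $R_F(s)$. Hence

$$n^{-1/2}\vee(ns^2)^{-1}\le\omega_F(n)\le\rho_F(n^{-1/2}).\tag{3}$$

### 3.2 Example: polynomial tails

If $F(t)$ is of order $t^\gamma$, then $t_F(\varepsilon)$ is of order $\varepsilon^{2/(2+\gamma)}$. Integration gives the following orders.

| Tail exponent | Known score: $\omega_F(n)$ | Learned score: $\rho_F(n^{-1/2})$ |
|---|---|---|
| $0<\gamma<1$ | $n^{-\gamma/(2+\gamma)}$ | $n^{-\gamma/(2+\gamma)}$ |
| $\gamma=1$ | $n^{-1/3}$ | $n^{-1/3}\log n$ |
| $1<\gamma<2$ | $n^{-\gamma/(2+\gamma)}$ | $n^{-1/(2+\gamma)}$ |
| $\gamma=2$ | $\sqrt{\log n/n}$ | $n^{-1/4}$ |
| $\gamma>2$ | $n^{-1/2}$ | $n^{-1/(2+\gamma)}$ |

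A larger $\gamma$ means better overlap. For $\gamma<1$, learning the score costs nothing in rate. For $\gamma>1$, *better overlap makes the ATE harder to estimate*.

## 4 Minimax ATE estimation under the censoring setting

We begin with a model that is generous to the analyst, who is given an index $S:\mathcal X\to(0,1]$ that equals $u$ up to recalibration. Let $\mathcal P^{\mathrm{link}}(S,F)$ consist of the laws in $\mathcal P$ under which $S(X)$ has distribution function $F$ and

$$u=\phi\circ S\ \text{ for some $K$-Lipschitz }\phi:[0,1]\to[0,1]\text{ with }\phi(0)=0\text{ and }\phi(v)\ge v/K.\tag{4}$$

The outcome regressions are unrestricted. For a reference law with profile $F$, we write $\mathcal P_0^{\mathrm{link}}=\mathcal P^{\mathrm{link}}(u_0,F)$. A lower bound for this class applies to every larger model.

### 4.1 Minimax lower bound

The key construction raises $c$ and reinterprets some unlabeled treated units as controls. The proofs for this subsection are in Appendix B.

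**Lemma 4.1.** Let $P_0$ be a reference law with profile $F$, let $0<\delta\le\kappa$, and let $\sigma:\mathcal X\to[-1,1]$ be measurable. There is a law $P'$ satisfying Assumptions 2.1 and 2.2 with

$$c'=(1+\delta)c_0,\qquad \pi'=\pi_0+c_0\,\sigma\,(\delta-u_0)_+,\qquad u'=\frac{u_0+\delta-\sigma\,(\delta-u_0)_+}{1+\delta}\ge u_0.$$

Under $P'$, the law of $X$ and the law of $Y$ given $(X,O)$ are the same as under $P_0$, but

$$\tau(P_0)-\tau(P')\ge\kappa^2R_F(\delta).$$

**Theorem 4.2 (Lower bound in the censoring setting).** For every reference law and all $n\le N$,

$$\mathfrak R(\mathcal P_0^{\mathrm{link}})\ge\tfrac12\kappa^3\rho_F(N^{-1/2})\ge\tfrac12\kappa^3N^{-1/3}.$$

This holds even if the law of $X$ and the law of $Y$ given $(X,O)$ are known.

**Remark (Strict overlap).** The proof of Lemma 4.1 does not use Assumption 2.3. Taking $\sigma=0$ changes the ATE without changing the observed law. Replacing anchors by strict overlap therefore leaves the ATE unidentified, whatever the size of the auxiliary dataset.

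**Remark (Smoothness).** The proof of Theorem 4.2 also works with $\sigma(\delta-u_0)_+=\delta\chi(u_0/\delta)$, where $\chi$ is smooth, $\chi(0)=1$, and $0\le\chi(v)\le(1-v)_+$. Then $(1+\delta)u'/u_0=1+(1-\chi(v))/v$ at $v=u_0/\delta$. Each derivative of $\log(u'/u_0)$ with respect to $\log u_0$ is thus bounded uniformly in $\delta$. The barrier persists for recalibrations that are infinitely smooth on the logarithmic scale.

### 4.2 Minimax optimal estimator

Let $N=n$ and $t=t_F(n^{-1/2})$. For $k\ge0$, define the stratum $B_k=\{x:kt<S(x)\le(k+1)t\}$ and its mass $q_k=F((k+1)t)-F(kt)$.

We spend the stratum $B_0$ on estimating $c$. Let $\hat c$ be the maximum of $\kappa$ and the mean of $O_i$ over $B_0$, with $\hat c=1$ if $B_0$ contains no unit. Put $W_{\mathrm T,i}=O_i/\hat c$ and $W_{\mathrm C,i}=1-O_i/\hat c$, and define

$$\hat\mu_{d,k}=\operatorname{clip}\left(\frac{\sum_{X_i\in B_k}W_{d,i}Y_i}{\sum_{X_i\in B_k}W_{d,i}}\right),\qquad \hat\tau^{\mathrm{str}}=\sum_{k\ge1}q_k\big(\hat\mu_{\mathrm T,k}-\hat\mu_{\mathrm C,k}\big).$$

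A ratio with zero denominator is set to zero.

**Theorem 4.3 (Upper bound in the censoring setting).** For every profile $F$ and every law in $\mathcal P^{\mathrm{link}}(S,F)$, we have $\mathbb E|\hat\tau^{\mathrm{str}}-\tau|\lesssim\rho_F(n^{-1/2})$. Consequently, for every reference law and $N=n$,

$$\mathfrak R(\mathcal P_0^{\mathrm{link}})\asymp\rho_F(n^{-1/2}).$$

The constants do not depend on $F$. The proof is in Appendix C.

### 4.3 Attainable rates

We can now optimize the balance between anchors and overlap.

**Theorem 4.4 (Cube-root barrier).** Every profile satisfies

$$\sum_{n\ge1}\frac1{n^2\rho_F(n^{-1/2})^3}\le5\qquad\text{and}\qquad\lim_{\varepsilon\to0}\frac{\rho_F(\varepsilon)}{\varepsilon^{2/3}}=\infty.$$

Moreover, let $(a_n)$ be positive and nonincreasing, and let $N=n$. A reference law with $\mathfrak R(\mathcal P_0^{\mathrm{link}})=O(a_n)$ exists if and only if

$$\sum_{n\ge1}\frac1{n^2a_n^3}<\infty.$$

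For example, $n^{-1/3}(\log n)^b$ is attainable exactly when $b>1/3$. The proof is in Appendix D.

### 4.4 Black-box classifiers

Now suppose that no index is given. We have instead a classifier $\hat\pi:\mathcal X\to[\kappa,1]$, trained on separate data and treated as fixed. Let $\mathcal P^{\mathrm{bb}}(F,\hat\pi,\varepsilon)$ consist of the laws in $\mathcal P$ with

$$\|\hat\pi-\pi\|_2\le\varepsilon,\qquad \tfrac14F(v/4)\le\mathbb P(u(X)\le v)\le4F(4v)\quad\text{for all }v>0.$$

Let $N\ge16$. In defining the estimator we assume $n\le N/2$. Otherwise we keep only $\lfloor N/2\rfloor$ outcomes, which multiplies $\omega_F(n)$ by at most $\sqrt3$.

**Step 1: labeling probability.** Sort the last $N-n$ units by decreasing $\hat\pi(X_i)$, breaking ties by index. Let $\bar O_k$ be the mean label of the first $k$. The *tuned* and *tuning-free* estimators are, respectively,

$$\hat c=\kappa\vee\bar O_{\lceil NF(t_F(\varepsilon))/32\rceil}\qquad\text{and}\qquad \hat c=\kappa\vee\max_{k=2^j\le N-n}\left(\bar O_k-\sqrt{\frac{\log\log N}{k}}\right).$$

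**Step 2: ATE.** Take any fixed function $\hat h:\mathcal X\to[0,1]$, and put

$$\hat u=(1-\hat\pi/\hat c)_+,\qquad Z_i=\big(O_i/\hat\pi(X_i)-1\big)\big(Y_i-\hat h(X_i)\big).$$

For $j\ge0$, let $I_j=\{i\le n:2^{-j-1}<\hat u(X_i)\le2^{-j}\}$. Define

$$\hat\tau^{\mathrm{bb}}=\sum_{j:I_j\ne\emptyset}\frac{|I_j|}{n}\operatorname{clip}\Bigg(\frac1{|I_j|}\sum_{i\in I_j}\frac{Z_i}{\hat u(X_i)}\Bigg).$$

Because group averages are clipped, no trimming threshold has to be chosen.

**Theorem 4.5 (Minimax rate with a black-box classifier).** Let $N^{-1/2}\le\varepsilon\le1$.

1. For every $F$ and $\hat\pi$, the tuned estimator satisfies $\hat\tau^{\mathrm{bb}}-\tau=O_p(\rho_F(\varepsilon)+\omega_F(n))$ uniformly over $\mathcal P^{\mathrm{bb}}(F,\hat\pi,\varepsilon)$. So does the tuning-free estimator if $N\varepsilon^2\ge\log\log N$.
2. For every reference law with profile $F$,
$$\mathfrak R\big(\mathcal P^{\mathrm{bb}}(F,\pi_0,\varepsilon)\big)\asymp\rho_F(\varepsilon)+\omega_F(n).$$
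The lower bound of order $\rho_F(\varepsilon)$ holds even if the law of $X$ and the law of $Y$ given $(X,O)$ are known. If $\pi=\pi_0$ and $c=c_0$ are known, the minimax error is of order $\omega_F(n)$.

The proof is in Appendix E.

**Remark (Error amplification).** With observed treatments and strict overlap, nuisance errors of order $n^{-1/4}$ allow an ATE error of order $n^{-1/2}$. Here they allow only rates slower than $n^{-1/6}$. By (3), when $\varepsilon\ge n^{-1/2}$, exact outcome regressions for the two observed groups do not improve the rate at all.

### 4.5 Auxiliary data and asymptotic normality

Let $\nu(x)=\mathbb E[Y\mid X=x,O=0]$ and $h=(1-\pi)\mu_{\mathrm T}+\pi\nu$. Substituting $\mathbb P(D=0\mid X,O=0)=u/(1-\pi)$ shows that the efficient influence function of Kato et al. (2025) equals $\Psi-\tau$, where

$$\Psi=\frac{(O/\pi(X)-1)(Y-h(X))}{u(X)}.$$

Their efficiency bound is $V^{\mathrm{cens}}=\operatorname{Var}(\Psi)$. It is finite if $\mathbb E[U^{-2}]<\infty$, and this condition is equivalent to $\omega_F(n)=O(n^{-1/2})$.

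**Corollary 4.6 (Size of the auxiliary dataset).** Fix a reference law with $\mathbb E[U^{-2}]<\infty$. If $\mathfrak R(\mathcal P_0^{\mathrm{link}})=O(n^{-1/2})$, then $N/n^2\to\infty$. If the minimax error in Theorem 4.5 is $O(n^{-1/2})$, then $\varepsilon=o(1/n)$.

*Proof.* In the first case set $\varepsilon=N^{-1/2}$. In both cases, the lower bounds and (2) give $t=t_F(\varepsilon)=O(n^{-1/2})$. Since $F(t)\le t^2\,\mathbb E[U^{-2};U\le t]=o(t^2)$, we obtain $\varepsilon^2\le t^2F(t)=o(n^{-2})$. ∎

Strengthening $t_F(\varepsilon)=O(n^{-1/2})$ to $o(n^{-1/2})$ is enough to recover the efficiency bound.

**Theorem 4.7 (Asymptotic normality).** Fix $P\in\mathcal P$ whose profile $F$ has $\mathbb E[U^{-2}]<\infty$. Let $n\to\infty$ with $N\ge2n$, under the conditions of Theorem 4.5(1). If $t_F(\varepsilon)=o(n^{-1/2})$ and $\|\hat h-h\|_2\to0$, then

$$\sqrt n(\hat\tau^{\mathrm{bb}}-\tau)\xrightarrow{\mathrm d}\mathcal N(0,V^{\mathrm{cens}}).$$

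The proof is in Appendix F. For a polynomial tail with $\gamma>2$, $\sqrt n$-consistency requires $N$ of order at least $n^{1+\gamma/2}$. If $N/n^{1+\gamma/2}\to\infty$ and the classifier has error $O(N^{-1/2})$, the tuned estimator attains $V^{\mathrm{cens}}$.

## 5 Minimax ATE estimation under the case-control setting

The same rate governs the case-control setting, with the number of treated units as the sample size. We use the same classes, ignoring the variable $O$.

**Theorem 5.1 (Minimax rate in the case-control setting).** For every reference law with profile $F$ and all $l\ge m$,

$$\mathfrak R(\mathcal P_0^{\mathrm{link}})\asymp\rho_F(m^{-1/2}).$$

The lower bound holds even if the law of the unlabeled data is known.

The series test of Theorem 4.4 therefore applies with $m$ in place of $n$. The proof is in Appendix G.

## 6 Conclusion

When covariate anchors identify the labeling probability, no balance between anchors and overlap gives an ATE error of order $n^{-1/3}$. We determined the optimal rate for each balance and the full set of attainable rates. Faster estimation requires information that excludes the alternatives of Lemma 4.1. Possible sources are validated labels, restrictions linking the two outcome distributions, and propensity models that permit extrapolation, such as parametric models or models with higher-order smoothness on the probability scale. Our lower bounds do not cover those models.

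## Appendix A. Related work

### A.1 ATE estimation with positive and unlabeled treatments

The closest studies are Kato et al. (2025) and Lee and Choi (2026). The setting and the function $\Psi$ come from the former, and the identification formula in (1) appears in the latter. Neither gives rates for a labeling probability identified through anchors. Tsoumas et al. (2025) construct control groups by PU learning and observe that doing so can erode overlap. Identification through additional modeling assumptions is studied by Lancaster and Imbens (1996) and Adams et al. (2019).

With observed treatments, weak overlap is known to slow ATE estimation (Khan and Tamer, 2010; Ma and Wang, 2020; Dorn, 2025). Our term $\omega_F$ is an effect of this kind. To our knowledge, the rate $\rho_F$, its deterioration under better overlap, and the barrier over all profiles are new.

### A.2 PU learning and black-box estimation

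The failure of identification without irreducibility is known (Ward et al., 2009; Blanchard et al., 2010). Scott (2015) obtains essentially parametric rates when an exact anchor set has positive probability, a case in which the ATE is not identified. Reeve and Kabán (2019) derive minimax classification rates when the anchor is only approached. Their lower bound also hides a change of the noise rate in a small region. Our tuning-free $\hat c$ is a lower-confidence-bound estimator of the type used by them and by Garg et al. (2021).

The stratified estimator combines subclassification (Rosenbaum and Rubin, 1984) with unbiased label correction (Natarajan et al., 2013). The black-box minimax framework, and the use of random signs on a fine partition within it, follow Balakrishnan et al. (2023) and Jin and Syrgkanis (2024).

## Appendix B. Proofs of Lemma 4.1 and Theorem 4.2

### B.1 Proof of Lemma 4.1

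The stated quantities satisfy $\pi'=c'(1-u')$, $c'<1$, and $\pi'\ge2\kappa-\delta\ge\kappa$. The smallest possible value of $u'$, reached at $\sigma=1$, is

$$u^+=\frac{u_0+u_0\wedge\delta}{1+\delta}\le2u_0.$$

Since $1-u_0\vee\delta\ge2\kappa$,

$$1-\frac{u_0}{u^+}=\frac{(u_0\wedge\delta)(1-u_0\vee\delta)}{u_0+u_0\wedge\delta}\ge\kappa\min(1,\delta/u_0).\tag{5}$$

In particular, $u'\ge u^+\ge u_0>0$.

The probability that an unlabeled unit is a control is $g=u/(1-c+cu)$, which increases in $u$. Using $u'\ge u^+$ and then $c'(1-u^+)\ge\pi_0$, we get $g'\ge u^+/(1-\pi_0)$. Therefore

$$\lambda:=g_0/g'\le u_0/u^+\le1.$$

Let $Q_{\mathrm T}$ and $Q_{\mathrm C}$ be the laws of $Y(1)$ and $Y(0)$ given $X$ under $P_0$. To define $P'$, keep the law of $X$ and draw $(D,O)$ using $u'$ and $c'$. Given $X$, independently draw $Y(1)$ from $Q_{\mathrm T}$ and $Y(0)$ from

$$Q'_{\mathrm C}=\lambda Q_{\mathrm C}+(1-\lambda)Q_{\mathrm T}.$$

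Labeled outcomes still have law $Q_{\mathrm T}$. Unlabeled outcomes have law

$$g'Q_{\mathrm C}'+(1-g')Q_{\mathrm T}=g_0Q_{\mathrm C}+(1-g_0)Q_{\mathrm T},$$

as under $P_0$. Finally, $\tau'(x)=\lambda(x)\tau_0(x)$, so (5) and $\tau_0(X)\ge\kappa$ give the claimed gap. ∎

### B.2 Proof of Theorem 4.2

We use Le Cam's testing argument in the following form. Suppose that every law in a finite family has an ATE at least $\Gamma$ below that of a law $P$. Suppose also that the data distribution under $P$ is at total variation distance less than $1/2$ from a mixture of those under the family. Then any class containing all these laws has $\mathfrak R\ge\Gamma/2$. Otherwise, for some estimator and some $r<\Gamma/2$, the event $\{\hat\tau\ge\tau(P)-r\}$ would have probability at least $3/4$ under $P$ and at most $1/4$ under the mixture.

For any $\varepsilon\in(0,1]$ and any $\sigma$, Lemma 4.1 with $\delta=\kappa t_F(\varepsilon)$ and (2) give

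$$\|\pi'-\pi_0\|_2^2\le\delta^2F(\delta)\le\kappa^2\varepsilon^2,\qquad \tau(P_0)-\tau(P')\ge\kappa^3\rho_F(\varepsilon).\tag{6}$$

Take $\varepsilon=N^{-1/2}$ and $\sigma=1$. Then $u'=\phi(u_0)$ with $\phi(v)=(v+v\wedge\delta)/(1+\delta)$, so $P'\in\mathcal P_0^{\mathrm{link}}$.

Only the law of $O$ given $X$ has changed in the observed data. The Kullback–Leibler divergence between the samples is therefore at most

$$N\,\mathbb E\left[\frac{(\pi'-\pi_0)^2}{\pi_0(1-\pi_0)}\right]\le\kappa,$$

because $\pi_0(1-\pi_0)\ge\kappa$. By Pinsker's inequality, the total variation distance is at most $1/4$. The testing argument and (6) complete the proof. ∎

## Appendix C. Proof of Theorem 4.3

Write $\rho=\rho_F(n^{-1/2})$, and ignore strata with $q_k=0$. For use in Appendix G, we prove a slightly more general claim: if the sampling law is in $\mathcal P$, satisfies (4), and has $\mathbb P(X\in B_k)\ge q_k/2$ for all $k$, then

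$$\mathbb E\Big|\hat\tau^{\mathrm{str}}-\sum_{k\ge0}q_k\,\mathbb E[\tau(X)\mid X\in B_k]\Big|\lesssim\rho.\tag{7}$$

On $\mathcal P^{\mathrm{link}}(S,F)$, the sum in (7) equals $\tau$.

**Preliminary bounds.** On $B_k$ with $k\ge1$, we have $1/k\le2t/S$ and $t/S<1$. Together with (2), this gives

$$\sum_{k\ge1}q_k/k\le2\rho,\qquad (nt^2)^{-1}\le q_0\le\rho.\tag{8}$$

The number $n_k$ of units in $B_k$ is binomial, so

$$\mathbb E[1/(n_k\vee1)]\le2\,\mathbb E[1/(n_k+1)]\le4/(nq_k).\tag{9}$$

Let $\Delta=|\hat c-c|$. On $B_0$ we have $0\le c-\pi\le Kt$. Hence $\mathbb E\Delta^2\le K^2t^2+4/(nq_0)\lesssim t^2$, and $M=1+\Delta/t$ has $\mathbb EM^2\lesssim1$.

The stratum $B_0$ contributes at most $q_0\le\rho$ to (7). There are fewer than $1/t$ other strata. By (9), the empty ones contribute at most $\sum_{k\ge1}q_k\mathbb P(n_k=0)\le4/(nt)\le4\rho$.

**One nonempty stratum.** Condition on all stratum memberships and on the labels in $B_0$. Fix $d\in\{\mathrm T,\mathrm C\}$ and $k\ge1$ with $n_k\ge1$. Put $e_{\mathrm T}=1-u$ and $e_{\mathrm C}=u$. Since $|c/\hat c-1|\le\Delta/\kappa$,

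$$\mathbb E[W_d\mid X]=e_d(X)+O(\Delta),\qquad \mathbb E[W_dY\mid X]=e_d(X)\mu_d(X)+O(\Delta).$$

Let $\mu_{d,k}=\mathbb E[\mu_d\mid B_k]$ and $b=\mathbb E[e_d\mid B_k]$. We have $b\gtrsim kt$, because $e_{\mathrm C}\ge kt/K$, $e_{\mathrm T}\ge\kappa$, and $kt<1$. With bars denoting sample means over the stratum, define

$$x_k=\overline{W_d(Y-\mu_{d,k})}\,/\,b,\qquad y_k=(\overline{W_d}-b)/b.$$

The function $e_d$ varies by at most $Kt$ on $B_k$, so $|\operatorname{Cov}(e_d,\mu_d\mid B_k)|\le Kt$. Also $|W_d|\le1/\kappa$. Thus $x_k$ and $y_k$ have conditional means $O(M/k)$ and conditional variances $O(1/(n_kk^2t^2))$.

The unclipped ratio equals $\mu_{d,k}+x_k/(1+y_k)$. We claim that

$$|\hat\mu_{d,k}-\mu_{d,k}-x_k|\le14(x_k^2+y_k^2).$$

If $|x_k|,|y_k|\le1/2$, there is no clipping and the left side is at most $2|x_ky_k|$. Otherwise $x_k^2+y_k^2>1/4$ and the left side is at most $3+|x_k|$. The claim follows in both cases.

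**Summation.** The $x_k$ are conditionally independent across strata. Bounding their centered sum in $L_2$ and using (9), we obtain

$$\mathbb E\Big|\sum_{k\ge1,\,n_k\ge1}q_k(\hat\mu_{d,k}-\mu_{d,k})\Big|\lesssim\mathbb E[M^2]\sum_{k\ge1}\frac{q_k}k+\Big(\sum_{k\ge1}\frac{q_k}{nk^2t^2}\Big)^{1/2}+\sum_{k\ge1}\frac1{nk^2t^2}.$$

By (8), each term is $O(\rho)$. This proves (7). Markov's inequality and Theorem 4.2 give the minimax statement. ∎

## Appendix D. Proof of Theorem 4.4

**Necessity.** Write $R_F(t)=tL(t)$, where

$$L(t)=\mathbb E[1/(U\vee t)]=1+\int_t^1F(v)v^{-2}\,dv,\qquad 0<t\le1.$$

The function $t^2F(t)$ is a distribution function on $(0,1]$, and its quantile function is $v\mapsto t_F(\sqrt v)$. With $\Lambda(dt)=dF(t)/t$, it follows that

$$\int_0^1\frac{dv}{\rho_F(\sqrt v)^3}=\int\frac{d(t^2F(t))}{t^3L(t)^3}=\int_0^1\frac{-2L'(t)}{L(t)^3}\,dt+\int\frac{d\Lambda}{L^3}.$$

The first term is at most $L(1)^{-2}=1$. For the second, $L$ is continuous and nonincreasing, and $L(t)\ge\Lambda([t,1])$. Hence $\Lambda(L\le y)\le y$, and

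$$\int L^{-3}d\Lambda=\int_1^\infty3y^{-4}\Lambda(L\le y)\,dy\le3/2.$$

The whole integral is thus at most $5/2$. Since $\rho_F$ is nondecreasing, splitting the integral at the points $1/n$ gives

$$\sum_{n\ge1}\frac{1}{n(n+1)\rho_F(n^{-1/2})^3}\le\frac52,$$

which proves the first claim. The second follows from

$$\frac{\varepsilon^2}{\rho_F(\varepsilon)^3}\le\int_0^{\varepsilon^2}\frac{dv}{\rho_F(\sqrt v)^3}\to0.$$

By Theorem 4.2, an attainable sequence has $\rho_F(n^{-1/2})=O(a_n)$, so its series converges.

**Sufficiency.** Suppose that the series converges. Replacing $a_n$ by $\min(a_n,n^{-1/4}/2)$ preserves convergence, so we may assume that $a_n\le1/2$ and $a_n\to0$. Put $b_k=a_{2^{k+1}}$ for $k\ge0$. Grouping the series into dyadic blocks gives $\sum_k2^{-k}b_k^{-3}<\infty$.

Let $A=\sum_k2^{-k}b_k^{-2}\in[1,\infty)$, and let $F$ place mass $2^{-k}b_k^{-2}/A$ at $b_k$ for each $k$. This is a profile with $\mathbb E[1/U]<\infty$. Since $b_k^2F(b_k)\ge2^{-k}/A$, we have $t_F(2^{-k/2})\le\sqrt A\,b_k$. For $2^k\le n<2^{k+1}$,

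$$\rho_F(n^{-1/2})\le\mathbb E[1/U]\,\sqrt A\,b_k=O(a_n).$$

This $F$ is the profile of a reference law: take $X$ uniform on $(0,1)$, $u_0$ the quantile function of $F$, $c_0=1/2$, and Bernoulli outcomes with means $3/4$ and $1/4$. Theorem 4.3 completes the proof. ∎

## Appendix E. Proof of Theorem 4.5

Write $t=t_F(\varepsilon)$, $\rho=\rho_F(\varepsilon)$, $s=t_F(n^{-1/2})$, $\omega=\omega_F(n)$, and $\Delta=|\hat c-c|$.

### E.1 Estimation of the labeling probability

We show that $\Delta=O_p(t)$. Fix a probability level $\alpha$ and a large constant $C_\alpha\ge32$. If $NF(t)\le C_\alpha$, then $t^2\ge\varepsilon^2/F(t)\ge1/C_\alpha$, and $\Delta\le1$ suffices. We therefore assume that $NF(t)>C_\alpha$.

Among the last $N-n$ units, the number with $u\le4t$ is binomial with mean at least $NF(t)/8$. By Chebyshev's inequality, it is at least $NF(t)/16$ with probability at least $1-\alpha$. We work on this event.

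Let $\bar\pi_k$ be the mean of $\pi$ over the $k$ top-ranked units. Let $Q$ be the sum of $(\hat\pi-\pi)^2$ over the last $N-n$ units. Fix an integer $k\in[NF(t)/32,NF(t)/16]$. The mean of $\hat\pi$ over the top $k$ units is at least its mean over any $k$ units with $u\le4t$. Applying the Cauchy–Schwarz inequality to both sets gives

$$c-4t-2\sqrt{Q/k}\le\bar\pi_k\le c.$$

Here $\mathbb E[Q]/k\le32\varepsilon^2/F(t)\le32t^2$. Given the covariates, $\bar O_k$ has mean $\bar\pi_k$ and variance at most $1/k\le32t^2$. This proves the claim for the tuned estimator.

For the tuning-free estimator, Hoeffding's inequality shows that $|\bar O_k-\bar\pi_k|\le\sqrt{\log\log N/k}$ for all dyadic $k$, except with probability at most $2(1+\log_2N)/(\log N)^2$. This is below $\alpha$ because $N>C_\alpha$. On that event,

$$\bar\pi_k-2\sqrt{\log\log N/k}\le\hat c\le c\qquad\text{for all dyadic }k.$$

Choose a dyadic $k$ in the interval above. Then $\log\log N/k\le32t^2$, and the claim follows.

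### E.2 Expansion of the ATE estimator

Condition on the last $N-n$ units, and suppose that $\Delta\le Mt$. In this subsection and the next, constants may depend on $M$.

We have $|\hat u-u|\le(|\hat\pi-\pi|+\Delta)/\kappa$ and $|Z|\le1/\kappa$. By (1),

$$\mathbb E[Z\mid X]=u\,\tau(X)+(\pi/\hat\pi-1)(\mu_{\mathrm T}-\hat h)=\hat u\,\tau(X)+\beta(X),\qquad|\beta|\lesssim|\hat\pi-\pi|+t.$$

Where $\hat u>0$, we can therefore write

$$Z/\hat u=\tau(X)+\beta/\hat u+\xi,\qquad \mathbb E[\xi\mid X]=0,\qquad \mathbb E[\xi^2\mid X]\le(\kappa\hat u)^{-2}.$$

For $a=2^{-J}\in[t/2,1]$ with $J$ an integer, define $\mathrm{Rem}$ by

$$\hat\tau^{\mathrm{bb}}=\frac1n\sum_{i\le n}\Big(\tau(X_i)+\xi_i\mathbf 1[\hat u(X_i)>a]\Big)+\mathrm{Rem}.\tag{10}$$

The units with $\hat u\le a$ contribute at most $3/n$ each to $|\mathrm{Rem}|$. For $j<J$, let bars denote means over $I_j$. Since clipping is 1-Lipschitz and $|\bar\tau|\le1$,

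$$\big|\operatorname{clip}(\bar\tau+\overline{\beta/\hat u}+\bar\xi)-\bar\tau-\bar\xi\big|\le\big|\overline{\beta/\hat u}\big|+(|\bar\xi|-1)_+\le\big|\overline{\beta/\hat u}\big|+\bar\xi^{\,2}.$$

Moreover, $\mathbb E[|I_j|\bar\xi^{\,2}]\le4^{j+1}/\kappa^2$. Summing over $j<J$ gives

$$\mathbb E|\mathrm{Rem}|\lesssim\mathbb P(\hat u\le a)+\mathbb E\frac{|\beta|}{\hat u\vee a}+\frac1{na^2}.\tag{11}$$

Let $G=\{|\hat\pi-\pi|\le t\}$. By (2), $\mathbb P(G^c)\le\varepsilon^2/t^2\le\rho$. On $G$ we have $|\hat u-u|\le Ct$ with $C=(1+M)/\kappa$. Therefore

$$\mathbb P(\hat u\le a)\le\rho+4F(8a)+4F(8Ct)\lesssim\rho+F(8a).$$

The profile restriction implies $\mathbb Ef(u(X))\le4\,\mathbb Ef(U/4)$ for every nonincreasing $f\ge0$. On $G$, we also have $u\vee v\lesssim\hat u\vee v$ for all $v\ge t/2$. Hence

$$\mathbb E[(\hat u\vee v)^{-r}]\lesssim\rho v^{-r}+\mathbb E[(U\vee v)^{-r}],\qquad r\in\{1,2\},\ v\ge t/2.\tag{12}$$

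In particular, $w=t/(\hat u\vee t)\in[0,1]$ has $\mathbb Ew^2\le\mathbb Ew\lesssim\rho$. The Cauchy–Schwarz inequality gives

$$\mathbb E\frac{|\beta|}{\hat u\vee a}\lesssim\frac\varepsilon t\sqrt{\mathbb Ew^2}+\mathbb Ew\lesssim\rho.$$

Substituting into (11), we obtain

$$\mathbb E|\mathrm{Rem}|\lesssim\rho+F(8a)+(na^2)^{-1}.\tag{13}$$

### E.3 Upper bound

Let $a$ be the largest power of two not exceeding $t\vee(s/16)$. By (2) and (3),

$$F(8a)\le F(8t)+F(s/2)\le8\rho+\omega,\qquad (na^2)^{-1}\lesssim\omega.$$

Thus $\mathbb E|\mathrm{Rem}|\lesssim\rho+\omega$. The average in (10) has mean $\tau$, and by (12) its variance is $O(n^{-1}+\rho\omega+\omega^2)$. Together with Appendix E.1 and Markov's inequality, this proves part 1.

If $\pi$ and $c$ are known, use them as $\hat\pi$ and $\hat c$. Then $\hat u=u$ and $\beta=0$, and (10) and (11) hold for every dyadic $a\le1$. Taking $a\in(s/32,s/16]$ gives the error $O_p(\omega)$.

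### E.4 Lower bound of order $\rho$

Let $\delta=\kappa t$, and fix an integer $H>2N^2$. Since $X$ is atomless, each set $\{2^{-j-1}\delta<u_0\le2^{-j}\delta\}$, $j\ge0$, can be divided into $2H$ sets $E_{j,k}^{\pm}$, $k\le H$, of equal probability. For $\eta\in\{-1,1\}^H$, let $\sigma_\eta=\pm\eta_k$ on $\bigcup_jE_{j,k}^\pm$ and $\sigma_\eta=0$ elsewhere. Let $P_\eta$ be the law given by Lemma 4.1.

We first check that $P_\eta$ belongs to the class. By (6), $\|\pi_\eta-\pi_0\|_2\le\varepsilon$. Since $u_\eta\ge u_0$, we have $\mathbb P(u_\eta\le v)\le F(v)$. For the opposite bound, $u_\eta\le2u_0$ on $\{u_0>\delta\}$ and on $\{\sigma_\eta=1\}$, and the latter set contains half of each dyadic set above. If $v/2\ge\delta$, this gives $\mathbb P(u_\eta\le v)\ge F(v/2)/2$. Otherwise, choose $j$ with $v/4<2^{-j}\delta\le v/2$ to get $\mathbb P(u_\eta\le v)\ge F(v/4)/2$. In particular, Assumption 2.3 holds.

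Now draw $\eta$ uniformly. Each set $T_k=\bigcup_j(E_{j,k}^+\cup E_{j,k}^-)$ has probability at most $1/H$. With probability at least $1-N^2/H$, no $T_k$ contains two sampled units. Given such covariates, the values $\sigma_\eta(X_i)$ are independent with mean zero. The law of $(O_i,Y_i)$ given $X_i$ is affine in $\sigma_\eta(X_i)$ and equals its law under $P_0$ at zero. Given these covariates, the mixture therefore coincides with the data distribution under $P_0$.

The total variation distance is thus at most $N^2/H<1/2$. The testing argument of Appendix B.2 and (6) give $\mathfrak R\ge\kappa^3\rho/2$. All these laws share the law of $X$ and the law of $Y$ given $(X,O)$.

### E.5 Lower bound of order $\omega$

Keep the law of $(X,D,O)$ under $P_0$, and let $Y(1)$ be Bernoulli with mean $1/2$. Compare two Bernoulli laws for $Y(0)$, with conditional means $1/2$ and $1/2+f(X)$, where

$$f=\frac{\kappa}{n\omega\,(u_0\vee s)^2}.$$

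By (3), $f\le\kappa$. The ATEs differ by $\mathbb Ef=\kappa\omega$. For $y\in\{0,1\}$, the probability of $\{O=0,Y=y\}$ given $X$ changes by $\pm u_0f$ from $(1-\pi_0)/2\ge\kappa$. The Kullback–Leibler divergence between the samples is therefore at most $2n\mathbb E[u_0^2f^2]/\kappa\le2\kappa\le1/4$.

Pinsker's inequality and the testing argument give $\mathfrak R\ge\kappa\omega/2$, even when $\pi$ and $c$ are known. This completes part 2. ∎

## Appendix F. Proof of Theorem 4.7

By Appendix E.1 and conditioning, it suffices to prove the claim along every deterministic sequence $\hat c\in[\kappa,1]$ with $|\hat c-c|\le Mt$, for each fixed $M$.

We have $\rho\le t\,\mathbb E[1/U]=o(n^{-1/2})$ and $F(v)=o(v^2)$. Choose powers of two $a_n\to0$ such that $n^{1/4}a_n\to\infty$ slowly enough that $F(8a_n)=o(n^{-1/2})$. Then $a_n\ge t$ eventually, and (13) gives $\sqrt n\,\mathbb E|\mathrm{Rem}|\to0$.

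Put $\Psi_n=Z\,\mathbf 1[\hat u>a_n]/\hat u$. Since $u>0$ and $\varepsilon\le t\to0$, we have $\Psi_n\to\Psi$ in probability. On $G$, $|\Psi_n|\lesssim1/u$, which is square integrable. Also $\mathbb P(G^c)\to0$ and

$$\mathbb E[\Psi_n^2;G^c]\lesssim\rho/a_n^2\to0.$$

By dominated convergence, $\Psi_n\to\Psi$ in $L_2$. Since $\mathbb E[\Psi\mid X]=\tau(X)$, subtracting conditional means gives $\xi\mathbf 1[\hat u>a_n]\to\Psi-\tau(X)$ in $L_2$. Both variables have mean zero, so (10) yields

$$\sqrt n(\hat\tau^{\mathrm{bb}}-\tau)=n^{-1/2}\sum_{i\le n}\big(\Psi(X_i,O_i,Y_i)-\tau\big)+o_p(1).$$

The central limit theorem completes the proof. ∎

## Appendix G. Proof of Theorem 5.1

**Lower bound.** Let $\delta=\kappa t_F(m^{-1/2})$, and take $u^+$ from Appendix B.1. Keep the law of $X$ and $Q_{\mathrm T}$. Replace $u_0$ by $u^+$, and replace $Q_{\mathrm C}$ by $\lambda Q_{\mathrm C}+(1-\lambda)Q_{\mathrm T}$, now with $\lambda=u_0/u^+$. With $c'=(1+\delta)c_0$, the new law is in $\mathcal P_0^{\mathrm{link}}$.

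The law of $Y$ given $X$ is still $u_0Q_{\mathrm C}+(1-u_0)Q_{\mathrm T}$, so the law of the unlabeled data is unchanged. By (5), the ATE decreases by at least $\kappa^3\rho_F(m^{-1/2})$.

In the treated sample, only the covariate law changes. Its likelihood ratio is proportional to $1+f$, where $f=(\delta-u_0)_+/(1-u_0)\ge0$. Its $\chi^2$ divergence is therefore at most

$$\mathbb E_0[f^2\mid D=1]\le\frac{\delta^2F(\delta)}{(1-\delta)\,P_0(D=1)}\le\frac\kappa m.$$

Pinsker's inequality and the testing argument give the lower bound.

**Upper bound.** We simulate a censoring sample. Toss $m$ fair coins $O_1,\dots,O_m$. Take the next treated unit when $O_i=1$ and the next unlabeled unit otherwise. Write $\theta=\mathbb P(D=1)\ge\kappa$. The resulting units are i.i.d., have the original conditional laws of the potential outcomes, and satisfy Assumption 2.1 with

$$\tilde c=\frac1{1+\theta},\qquad \tilde u=\frac{\theta u}{\theta+1-u},\qquad \tilde\pi=\frac{1-u}{\theta+1-u}\ge\frac\kappa2.$$

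Thus (4) holds with constant $2K/\kappa$. The new covariate law has density

$$w=\tfrac12\big(1+(1-u)/\theta\big)\ge\tfrac12$$

with respect to the original one. Hence (7) applies to this sample, with $n=m$, $t=t_F(m^{-1/2})$, and the original masses $q_k$.

The function $w$ varies by at most $Kt/(2\kappa)$ on each stratum. The two covariate laws therefore give values of $\mathbb E[\tau(X)\mid X\in B_k]$ that differ by at most $Kt/\kappa$. Since $t\le\rho_F(m^{-1/2})$, we conclude that $\mathbb E|\hat\tau^{\mathrm{str}}-\tau|\lesssim\rho_F(m^{-1/2})$. ∎
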